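# Dimension-Free Derandomization for Polynomials with Bounded Differences

Claude

*Autonomous unpublished manuscript*

Mathematics Subject Classification: 11K38, 60G42, 68Q25, 68W20
Keywords: derandomization, pessimistic estimators, bounded differences, discrepancy, lattice approximation

**Abstract**

The algorithmic Azuma inequality of Srivastav and Stangier finds a point at which $m$ functions of $n$ independent, finitely valued variables are all within $O(\sqrt{n\ln 2m})$ of their expectations. It applies, for example, when a change of one variable changes each function by at most 1. We consider such functions of degree at most $k$, and assume that their expectations under product distributions can be computed in polynomial time. We give a deterministic polynomial-time algorithm with error $O(km)$. This bound does not depend on the number of variables, the alphabet or the distribution. More precisely, the error is at most a constant times

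$$\min\Big\{n,\ \sqrt{n\ln\big(1+\min\{m,\ k^2m^2/n\}\big)}\Big\},$$

and we prove a matching lower bound for all $m\ge2$ and $2\le k\le n$. In particular, Spencer's $O(\sqrt n)$ bound for $n$ linear functions fails if one of them is allowed to be quadratic. We apply the results to quadratic lattice approximation, matrix balancing and simultaneous bisection.

## 1 Introduction

The method of conditional probabilities turns a tail inequality into a deterministic algorithm. The point it constructs is guaranteed to be about as good as a random one. The best point may be far better, and one would like to know by how much, and whether it can be found efficiently.

Raghavan [15] introduced pessimistic estimators for sums of independent variables. Srivastav and Stangier [18, 19] extended them to non-linear functions by derandomizing Azuma's inequality. Let $f_1,\dots,f_m$ be functions on a finite product space with martingale differences bounded by $d_1,\dots,d_n$, and put $\Delta=\sum_jd_j^2$. If conditional expectations can be computed efficiently, their main theorem ([18], Theorem 3.15, with Proposition 3.4) constructs a point $\omega$ with

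$$\max_i|f_i(\omega)-\mathbb E f_i|=O\big(\sqrt{\Delta\ln 2m}\big).\tag{1}$$

For linear functions much more is known. Suppose that all $d_j=1$. Linear algebra, as in Beck and Fiala [4], gives the error $O(m)$ for every $n$, and Spencer's theorem [17] gives $O(\sqrt m)$. Spencer's bound was made algorithmic by Bansal [2]; see Levy, Ramadas and Rothvoss [13] for a deterministic algorithm. Recently Guo, Fang and Lu [10] attained even the bound of the Komlós conjecture algorithmically.

Polynomial constraints are commonly handled by independent rounding [1] and concentration inequalities [16], whose guarantees do not go below the order of the standard deviation. The closest non-linear results without dependence on $n$ that we know are those of Hollender, Manurangsi, Meka and Suksompong [11] and of Dupré la Tour and Fujii [6]. They treat differences $g(S)-g([n]\setminus S)$ of Lipschitz set functions, that is, odd functions on the uniform cube. They obtain the error $O(\sqrt{m\ln 2m})$ in every degree. Their topological proofs need this symmetry and give no efficient algorithm.

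We show that, without symmetry, the possible gain over (1) is governed by the degree. A function has degree at most $k$ if it is a sum of functions of at most $k$ variables each. Thus every function has degree at most $n$.

In the **Simultaneous Approximation** problem the $f_i$ have degree at most $k$, and a change of the $j$-th variable changes each $f_i$ by at most $d_j$, where $d_1\ge\dots\ge d_n$. Their expectations under product distributions are assumed to be computable in polynomial time. Our main result, Theorem 3.10, replaces (1) by

$$O\Big(\min\Big\{\sum_{j\le\min\{n,km\}}d_j,\ \ \sqrt{\Delta\ln\big(1+\min\{m,\ k^2m^2d_1^2/\Delta\}\big)}\Big\}\Big).\tag{2}$$

The order of (2) never exceeds that of (1). For fixed $k$ and $m$ and unit differences, the error drops from $O(\sqrt n)$ to $O(1)$.

Theorem 4.1 shows that for unit differences (2) is optimal up to an absolute constant, whenever $m\ge2$ and $2\le k\le n$. So the worst-case error is $\Theta(km)$ as long as $km\le\sqrt n$. For $k\ge\sqrt n$ and $m\le 2^n$ the order of (1) cannot be improved.

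Our hypotheses are stronger than those of [18], Theorem 3.15, in two respects. We bound coordinate differences instead of martingale differences, and we need expectations under all product distributions. Both hypotheses hold in Corollary 3.16 of [18] and in all applications given there.

For the **Quadratic Lattice Approximation** problem with $m\ge2$ multilinear quadratic constraints of bounded row sums, we obtain the optimal order of the error. It is $\Theta(m)$ for $m\le\sqrt n$ and $\Theta(\sqrt{n\ln n})$ for $m=n$. For the **Graph Bisection** problem we find a common bisection of $m$ weighted graphs of weighted degree at most $d$ which cuts half of the weight of each graph, up to $O(md)$.

The proof rounds a fractional point by steps that almost preserve the functions to first order. The difficulty is the second-order error. It has a non-zero mean, and estimating it separately for each halving of the number of fractional variables costs a factor $\log n$. We therefore move nearly all variables towards the vertices at the same pace, and keep the process unbiased by rare long jumps. At distance $a$ from the vertices, Bernstein's inequality shows that halving the distance costs only $O(km\sqrt a)$. These costs form a geometric series.

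Several ingredients have predecessors. A martingale with such jumps, and with independent coordinates, was used by Eldan and Gross [7]. The compensation of a pivot by least squares comes from the Gram–Schmidt walk [3]. Lemma 3.1 is a regularized form of a reweighting theorem of Cohen et al. [5]. Inequalities of Bernstein–Markov type were applied to influences in [8], and the currently heaviest constraints are protected as in [13].

Section 2 fixes the problem. Section 3 constructs the estimators and proves the main theorem. Section 4 contains the lower bound and Section 5 the applications.

## 2 The Simultaneous Approximation Problem

Running time is measured in bit operations. The letters $C,c$ and all constants in $O(\cdot)$ are absolute. We write $\log$ for the binary logarithm and $t_+=\max\{t,0\}$.

Let $\Omega=[q]^n$ with $q\ge2$. Let $X$ be the set of $n\times q$ matrices $x$ whose rows $x_j$ are probability vectors. We identify $\omega\in\Omega$ with the matrix whose rows are the unit vectors $\mathbf e_{\omega_j}$. The *extension* of a function $f$ on $\Omega$ is

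$$F(x)=\sum_{\omega\in\Omega}f(\omega)\prod_{j=1}^nx_{j\omega_j}\qquad(x\in X).$$

This is the expectation of $f$ under the product distribution $x$. It is the unique function on $X$ that agrees with $f$ on $\Omega$ and is affine in each row.

**Definition 2.1** *A map $f=(f_1,\dots,f_m):\Omega\to\mathbb Q^m$ has degree at most $k$ if it is a sum of maps that depend on at most $k$ coordinates each. It has differences $d_1,\dots,d_n$ if $\|f(\omega)-f(\omega')\|_\infty\le d_j$ whenever $\omega$ and $\omega'$ differ only in coordinate $j$.*

**Definition 2.2** *An instance of Simultaneous Approximation consists of a rational $p\in X$, an integer $k\in[n]$, rationals $d_1\ge\dots\ge d_n>0$, and a map $f$ of degree at most $k$ with these differences. The map is given by a polynomial-time procedure that evaluates $F$ at rational points of $X$. The task is to find $\omega\in\Omega$ with small error*

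$$\operatorname{err}(\omega)=\|f(\omega)-F(p)\|_\infty .$$

Such a procedure exists, for instance, if $f$ is given as a list of monomials.

**Example 1** (One function). For $m=1$, fix the coordinates in turn. Always choose a letter that does not move the conditional expectation in the direction of its present deviation. The error is at most $d_1$.

**Example 2** (Two functions). On the uniform cube $\{-1,1\}^n$ let $f_1=\frac12\sum_j\omega_j$ and $f_2=|f_1|$. Then $\mathbb Ef_1=0$ and $\mathbb Ef_2\ge c\sqrt n$, so every point has error at least $c\sqrt n/2$. Bounded differences alone therefore give no bound independent of $n$.

## 3 Pessimistic Estimators and Jump Martingales

Up to and including Proposition 3.9 we assume that all $d_j=1$. We start from a point $x^0\in X$ in which every row has an entry of at least $7/8$. Both restrictions are removed in Theorem 3.10.

Fix an integer $r\in[m]$, a rational $\epsilon\in(0,1/4]$ and a vector $\ell^0\in\mathbb Q^m$. Put

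$$R=9r/\epsilon,\qquad\gamma=1/(4n),\qquad\zeta=1/(n^3q).$$

A *state* consists of:

- a point $x\in X$, with a *leader* $z_j\in[q]$ for each row;
- a vector $\ell\in\mathbb Q^m$;
- a *threshold* $\theta\in[0,1/8]$;
- a *floor* $\mu\in(1/(8n),1/4]$, which is a power of two.

We write

$$u_j=1-x_{jz_j},\qquad y=F(x)-F(x^0)-(\ell-\ell^0).$$

The vector $\ell$ will collect the first-order changes that we do not compensate, and $y$ collects the remaining error. For the bound $O(km)$ it suffices to take $r=m$, in which case $\ell$ never changes.

For $a\in\{1/4,1/8,\dots\}$ define the *band* $B_a=\{j:a/2<u_j\le a\}$. It is *overfull* if

$$\sum_{j\in B_a}(u_j-\theta)_+\ge R.$$

Consider an overfull band $B_a$. Its *items* are the pairs $\alpha=(j,b)$ with $j\in B_a$, $b\ne z_j$ and $x_\alpha>0$. Let $I$ be the set of items and $M=\sum_{\alpha\in I}x_\alpha$. Then $R\le M\le na$, so $a\ge1/n$.

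We identify $v\in\mathbb R^I$ with the displacement that adds $v_{jb}$ to $x_{jb}$ and subtracts $\bar v_j=\sum_bv_{jb}$ from $x_{jz_j}$. Let $\partial_v$ be the derivative in this direction, and $\partial_\alpha$ the derivative along the unit vector $\mathbf 1_\alpha$. Each $\partial_\alpha F_i(x)$ is a difference of two values of $F_i$, and $|\partial_\alpha F_i|\le1$. Put

$$\|v\|_x^2=\sum_{\alpha\in I}v_\alpha^2/x_\alpha .$$

If $v_j$ denotes the part of $v$ in row $j$, the Cauchy–Schwarz inequality gives

$$|\bar v_j|\le\|v_j\|_1\le\sqrt a\,\|v_j\|_x.\tag{3}$$

Let $T\subseteq[m]$ consist of $r$ indices with the largest values $|\ell_i|$, and let $g_\alpha=(\partial_\alpha F_i(x))_{i\in T}$. For positive weights $w_\alpha$ define

$$\Gamma=a\,\mathrm{Id}+\sum_{\alpha\in I}w_\alpha g_\alpha g_\alpha^{\mathsf T},\qquad\tau_\alpha=w_\alpha\,g_\alpha^{\mathsf T}\Gamma^{-1}g_\alpha .$$

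Note that $\sum_\alpha\tau_\alpha=\operatorname{tr}(\mathrm{Id}-a\Gamma^{-1})\le r$.

**Lemma 3.1** (cf. [5], Theorem 2) *In polynomial time one can find weights $0<w_\alpha\le x_\alpha$ such that $\tau_\alpha\le\epsilon x_\alpha$ for all $\alpha\in I$ and*

$$\sum_{\alpha:\,w_\alpha<x_\alpha}x_\alpha\le2r/\epsilon .$$

**Proof.** Start with $w_\alpha=x_\alpha$. While some $\tau_\alpha$ exceeds $\epsilon x_\alpha$, halve $w_\alpha$. Since $\tau_\alpha\le w_\alpha r/a$, each weight is halved at most $1+\log(r/(a\epsilon))$ times. A halving decreases $\Gamma$, so it decreases none of the numbers $g_{\alpha'}^{\mathsf T}\Gamma^{-1}g_{\alpha'}$. Hence every item whose weight has been halved satisfies $\tau_\alpha\ge\epsilon x_\alpha/2$ at the end. Now use $\sum\tau_\alpha\le r$. □

Fix these weights. The items with $w_\alpha=x_\alpha$ are called *pivots*, and $I^*$ is the set of pivots. As $M\ge9r/\epsilon$, we have

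$$\sum_{\alpha\in I^*}x_\alpha\ge M/2.\tag{4}$$

For a pivot $\alpha$ define $c^\alpha,v^\alpha\in\mathbb R^I$ by

$$c^\alpha_{\alpha'}=w_{\alpha'}\,g_{\alpha'}^{\mathsf T}\Gamma^{-1}g_\alpha,\qquad v^\alpha=\mathbf 1_\alpha-c^\alpha .$$

**Definition 3.2** *There are three kinds of moves.*

*(a) RESET applies to a row with $u_j>1/4$. It replaces $x_j$ by $\mathbf e_{z_j}$.*

*(b) DOUBLE applies to a row with $0<u_j\le\mu$. It multiplies all non-leader entries of the row by a common factor, which is $0$ or $2$ with probability $1/2$ each, and adjusts the leader entry.*

*(c) JUMP applies to an overfull band. It chooses a pivot $\alpha=(j,b)$ uniformly at random and puts*

$$h=\gamma x_\alpha,\qquad s^+=\frac{1-u_j}{1-\bar c^\alpha_j}.$$

*It then chooses $s\in\{-h,s^+\}$ with mean zero. It adds $s\,\partial_{v^\alpha}F_i(x)$ to $\ell_i$ for every $i\notin T$, and replaces $x$ by $x+sv^\alpha$. If $s=s^+$, then $b$ becomes the leader of row $j$.*

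*A state is stable if no move applies.*

For $\lambda>0$, $y\in\mathbb R^m$ and $u\ge0$ let

$$S_\lambda(y)=\frac1\lambda\ln\sum_{i=1}^m\big(e^{\lambda y_i}+e^{-\lambda y_i}\big),\qquad\phi_\theta(u)=\int_0^u(\sqrt t-\sqrt\theta)_+\,dt .$$

The function $S_\lambda$ dominates the maximum norm and is 1-Lipschitz with respect to it.

**Definition 3.3** *Let $\beta>0$ be rational with $\beta(1+\sqrt{\epsilon n})\le1$. Put*

$$\Psi=\sum_j\phi_\theta(u_j)+4\mu^{3/2}\,|\{j:u_j>0\}|,\qquad\Phi(\ell)=S_\beta(\ell)-\frac{\ln r}\beta .$$

*The two estimators are*

$$U^{(1)}=S_{1/(2k)}(y)+256k\Psi,\qquad U^{(2)}=\Phi(\ell)+2\beta\sum_ju_j .$$

All four summands are non-negative. The next theorem is the convexity property required of a pessimistic estimator.

**Theorem 3.4** *Every applicable move keeps $x$ in $X$. In expectation it decreases $U^{(1)}$ by at least $\zeta$ and does not increase $U^{(2)}$.*

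The proof uses three lemmata.

**Lemma 3.5** *If $Y$ is a random vector with $\lambda\|Y\|_\infty\le1$, then*

$$\mathbb E\,S_\lambda(y+Y)\le S_\lambda(y)+\max_i\big(|\mathbb EY_i|+\lambda\,\mathbb EY_i^2\big).$$

**Proof.** Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\mathbb Ee^{\pm\lambda Y_i}\le\exp(\lambda|\mathbb EY_i|+\lambda^2\mathbb EY_i^2)$. Apply Jensen's inequality to the logarithm. □

The degree enters only through the next lemma.

**Lemma 3.6** *Let $\xi\in X$. Let $v,v'\in\mathbb R^I$ be supported on rows $l$ with $\xi_{lb}\ge x_{lb}/2$ for all $b\in[q]$. Then for all $i\in[m]$ and $\alpha\in I$,*

$$|\partial_\alpha\partial_vF_i(\xi)|\le2k\|v\|_x,\qquad|\partial_{v'}\partial_vF_i(\xi)|\le2k\sqrt a\,\|v\|_x\|v'\|_x .$$

**Proof.** Let $G$ be the extension of a real function of degree at most $k$, and let $\|G\|_\infty=\max_X|G|$. Let $\eta$ be an $n\times q$ matrix that vanishes wherever $\xi$ does. Suppose that each non-zero row satisfies $\sum_b\eta_{lb}=0$ and $\sum_b\eta_{lb}^2/\xi_{lb}=1$. For the positive entries of $\xi$ in these rows put

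$$\xi_{lb}(t)=\Big(\sqrt{\xi_{lb}}\,\cos\frac t2+\frac{\eta_{lb}}{\sqrt{\xi_{lb}}}\,\sin\frac t2\Big)^2,$$

and keep all other entries constant. This curve stays in $X$, starts at $\xi$ and has initial velocity $\eta$. Its entries are trigonometric polynomials of degree at most 1 in $t$. So $G(\xi(t))$ is a trigonometric polynomial of degree at most $k$. By Bernstein's inequality the derivative of such a polynomial is at most $k$ times its maximum modulus. Hence $|\partial_\eta G(\xi)|\le k\|G\|_\infty$.

For each non-zero row of $v$ let $\hat v_l=v_l/\|v_l\|_x$. By (3), and since $\xi_{lz_l}\ge3/8$,

$$\sum_{b\ne z_l}\frac{\hat v_{lb}^2}{\xi_{lb}}+\frac{(\sum_{b\ne z_l}\hat v_{lb})^2}{\xi_{lz_l}}\le2+\frac83a\le4 .$$

Take for the rows of $\eta$ the displacements $\hat v_l$, normalized and with suitable signs. This gives

$$\sum_l|\partial_{\hat v_l}G(\xi)|\le2k\|G\|_\infty.\tag{5}$$

The first assertion follows with $G=\partial_\alpha F_i$.

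For the second, define $\hat v'_j$ in the same way. By (3) we have $\|\partial_{\hat v'_j}F_i\|_\infty\le\sqrt a$. So by (5) the matrix $\big(|\partial_{\hat v'_j}\partial_{\hat v_l}F_i(\xi)|\big)_{j,l}$ has row sums at most $2k\sqrt a$. By symmetry the same bound holds for its column sums, and hence for its operator norm. Apply it to the vectors $(\|v'_j\|_x)_j$ and $(\|v_l\|_x)_l$. □

**Lemma 3.7** *Let $\alpha=(j,b)$ be a pivot.*

*(i) $|c^\alpha_{\alpha'}|\le\epsilon x_{\alpha'}$ for all $\alpha'\in I$, and $\|c^\alpha\|_x^2\le\tau_\alpha/x_\alpha\le\epsilon$.*

*(ii) For $i\in T$ we have $(\partial_{v^\alpha}F_i(x))^2\le a\tau_\alpha/x_\alpha$. For every $i$ we have*

$$|\partial_{v^\alpha}F_i(x)|\le1+\sqrt{\epsilon n},\qquad\sum_{\alpha'\in I^*}x_{\alpha'}(\partial_{v^{\alpha'}}F_i(x))^2\le M .$$

*(iii) For every $i$, the matrix $H=(\partial_{\alpha'}\partial_{\alpha''}F_i(x))_{\alpha',\alpha''\in I}$ satisfies*

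$$\sum_{\alpha'\in I^*}x_{\alpha'}\,|(Hc^{\alpha'})_{\alpha'}|\le2kr\sqrt a .$$

*(iv) For both values of $s$ we have $|s|\le1$ and $x+sv^\alpha\in X$. Entries outside row $j$ keep at least half of their value. For $l\in B_a$ the new value of $u_l$ is at most*

$$\tilde u_l=u_l-h\mathbf 1_{\{l=j\}}-s\,\bar c^\alpha_l,$$

*and $\tilde u_l\ge a/4$.*

**Proof.** Let $W=\operatorname{diag}(w_{\alpha'})$, and let $Z$ be the matrix with columns $\sqrt{w_{\alpha'}}\,g_{\alpha'}$. Put $P=Z^{\mathsf T}\Gamma^{-1}Z$. Since $\Gamma=a\,\mathrm{Id}+ZZ^{\mathsf T}$, we have $0\preceq P\preceq\mathrm{Id}$. The diagonal entries of $P$ are the $\tau_{\alpha'}$, and

$$c^\alpha=x_\alpha^{-1/2}\,W^{1/2}P\mathbf 1_\alpha .$$

(i) We have $|P_{\alpha'\alpha}|\le\sqrt{\tau_\alpha\tau_{\alpha'}}\le\epsilon\sqrt{x_\alpha x_{\alpha'}}$ and $w_{\alpha'}\le x_{\alpha'}$. This gives the first bound. The second follows from $x_\alpha\|c^\alpha\|_x^2\le(P^2)_{\alpha\alpha}\le\tau_\alpha$.

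(ii) The vector $(\partial_{v^\alpha}F_i(x))_{i\in T}$ equals

$$g_\alpha-(\Gamma-a\,\mathrm{Id})\Gamma^{-1}g_\alpha=a\Gamma^{-1}g_\alpha .$$

Its squared length is at most $a\,g_\alpha^{\mathsf T}\Gamma^{-1}g_\alpha=a\tau_\alpha/x_\alpha$.

For any $i$ let $J=(\partial_{\alpha'}F_i(x))_{\alpha'\in I}$. Then

$$|\langle J,v^\alpha\rangle|\le1+\|c^\alpha\|_1\le1+\sqrt M\,\|c^\alpha\|_x\le1+\sqrt{\epsilon n}.$$

Moreover $\sqrt{x_\alpha}\,\langle J,v^\alpha\rangle$ is the $\alpha$-th entry of $(\mathrm{Id}-P)W^{1/2}J$. This vector has squared length at most $M$.

(iii) Lemma 3.6 with $\xi=x$ shows that $W^{1/2}HW^{1/2}$ has operator norm at most $2k\sqrt a$. The number $x_\alpha(Hc^\alpha)_\alpha$ is the $\alpha$-th diagonal entry of $W^{1/2}HW^{1/2}P$. The absolute values of the diagonal entries sum to at most the trace norm, and this is at most $2k\sqrt a\operatorname{tr}P\le2kr\sqrt a$.

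(iv) By (i) we have $|\bar c^\alpha_l|\le u_l/4$ for all $l\in B_a$. So $0<s^+\le1$. Also $h\le x_\alpha/4$. Hence all item entries stay non-negative, and those other than $\alpha$ keep at least $3/4$ of their value.

In a row $l\in B_a\setminus\{j\}$ the leader entry is at least $3/4$ and changes by at most $1/16$. In row $j$ the entry of the old leader becomes $1-u_j-s(1-\bar c^\alpha_j)$. This is positive for $s=-h$ and zero for $s=s^+$. Thus $x+sv^\alpha\in X$.

The new $u_l$ equals $\tilde u_l$ unless $l=j$ and $s=s^+$. In that case it is the total mass of the items of row $j$ other than $\alpha$, namely

$$u_j-x_\alpha-s\bar c^\alpha_j+sc^\alpha_\alpha\le u_j-\tfrac34x_\alpha-s\bar c^\alpha_j\le\tilde u_j .$$

Finally, $\tilde u_l\ge u_l/2\ge a/4$. □

**Proof of Theorem 3.4.**

RESET changes $y$ by at most 1 in the maximum norm. It decreases $\Psi$ by at least

$$\phi_{1/8}(1/4)\ge\int_{1/8}^{1/4}(t-\tfrac18)\,dt=\tfrac1{128}.$$

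So $U^{(1)}$ decreases by at least 1, and $U^{(2)}$ does not increase.

DOUBLE keeps $x$ in $X$ and preserves the expectation of $U^{(2)}$. As $F$ is affine in row $j$, the change of $y$ has mean zero and maximum norm at most $\mu$. By Lemma 3.5 the expected increase of $S_{1/(2k)}(y)$ is at most $\mu^2$. The expected change of $\Psi$ is at most $\frac12\phi_0(2\mu)-2\mu^{3/2}\le-\mu^{3/2}$. So $U^{(1)}$ decreases in expectation by at least $255\mu^{3/2}\ge\zeta$.

It remains to treat JUMP, which keeps $x$ in $X$ by Lemma 3.7 (iv). Given $\alpha$, we have $\mathbb Es=0$ and $\mathbb Es^2=hs^+\le\gamma x_\alpha$. Put

$$\kappa=\gamma r\sqrt a/|I^*| .$$

*Step 1: The potential $\Psi$.* The number of rows with $u_j>0$ does not grow. The function $\phi_\theta$ is non-decreasing, and $\phi'_\theta$ has Lipschitz constant at most $1/\sqrt a$ on $[a/4,\infty)$. By Lemma 3.7 (iv), the expected change of $\Psi$ given $\alpha=(j,b)$ is therefore at most

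$$-\gamma x_\alpha\phi'_\theta(u_j)+\frac1{2\sqrt a}\Big(\gamma^2x_\alpha^2+\gamma x_\alpha\sum_l(\bar c^\alpha_l)^2\Big).\tag{6}$$

We sum (6) over the pivots. We have $\gamma\sum x_\alpha^2\le\gamma na^2\le a$. By (3) and Lemma 3.7 (i), $x_\alpha\sum_l(\bar c^\alpha_l)^2\le a\tau_\alpha$. So the second terms of (6) sum to at most $\gamma r\sqrt a$.

For $u\in(a/2,a]$ we have $\phi'_\theta(u)\le\sqrt a$ and

$$u\,\phi'_\theta(u)=\frac{u\,(u-\theta)_+}{\sqrt u+\sqrt\theta}\ge\frac{\sqrt a}3(u-\theta)_+ .$$

Since the band is overfull, Lemma 3.1 gives

$$\sum_{(j,b)\in I^*}x_{jb}\,\phi'_\theta(u_j)\ge\sqrt a\Big(\frac R3-\frac{2r}\epsilon\Big)\ge4r\sqrt a .$$

Hence $\Psi$ decreases in expectation by at least $\kappa$.

*Step 2: The second-order error.* Fix $i$ and write $v=v^\alpha$, $c=c^\alpha$. Let

$$\rho_i=F_i(x+sv)-F_i(x)-s\,\partial_vF_i(x).$$

Split $c=c'+c''$, where $c'$ is the part in row $j$. Apply Taylor's formula at the point $x+s(\mathbf 1_\alpha-c')$ to the displacement $-sc''$. Since $F_i$ is affine in row $j$, and $H$ vanishes on pairs of items from the same row, we get

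$$\rho_i=s^2\Big(-(Hc)_\alpha+\partial_{c'}\partial_{c''}F_i(x)+\tfrac12\partial_{c''}^2F_i(\xi)\Big).$$

Here $\xi=x+s(\mathbf 1_\alpha-c')-tsc''$ for some $t\in[0,1]$. By Lemma 3.7 (iv), $\xi$ lies in $X$ and Lemma 3.6 applies to $c''$ at $\xi$. Using $2\|c'\|_x\|c''\|_x\le\|c\|_x^2$, we obtain

$$|\rho_i|\le s^2\big(|(Hc)_\alpha|+2k\sqrt a\,\|c\|_x^2\big).$$

By Lemma 3.6, $|(Hc)_\alpha|\le2k\sqrt\epsilon\le k$. Together with Lemma 3.7 (i) and (iii) this yields

$$|\rho_i|\le\tfrac54k,\qquad\mathbb E|\rho_i|\le\frac\gamma{|I^*|}\big(2kr\sqrt a+2kr\sqrt a\big)=4k\kappa .$$

*Step 3: The estimator $U^{(1)}$.* The change $Y_i$ of $y_i$ equals $\rho_i$ for $i\notin T$, and $\rho_i+s\,\partial_vF_i(x)$ for $i\in T$. The additional term has mean zero. By Lemma 3.7 (ii) its modulus is at most $\sqrt{a\epsilon}\le1/4$, and its second moment is at most $\gamma ar/|I^*|\le\kappa/2$. Therefore

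$$|Y_i|\le2k,\qquad|\mathbb EY_i|\le4k\kappa,\qquad\mathbb EY_i^2\le2\,\mathbb E\rho_i^2+\kappa\le11k^2\kappa .$$

By Lemma 3.5, $S_{1/(2k)}(y)$ increases in expectation by at most $10k\kappa$. With Step 1, $U^{(1)}$ decreases in expectation by at least $246k\kappa$. This is at least $\zeta$, because $a\ge1/n$ and $|I^*|\le nq$.

*Step 4: The estimator $U^{(2)}$.* The change of each $\ell_i$ has mean zero. By Lemma 3.7 (ii) its modulus is at most $1/\beta$ and its second moment is at most $\gamma M/|I^*|$. So $\Phi(\ell)$ increases in expectation by at most $\beta\gamma M/|I^*|$. By Lemma 3.7 (iv) and (4), $\sum_ju_j$ decreases in expectation by at least $\gamma M/(2|I^*|)$. Thus $U^{(2)}$ does not increase in expectation. □

We now replace the random choices by minimization.

**Definition 3.8** (Algorithm J-WALK) *Let $U$ be either $U^{(1)}$ or $U^{(1)}+U^{(2)}$. To stabilize a state means to repeat the following two operations while some move applies.*

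- *Take an applicable move. Among its at most $2nq$ outcomes choose one that minimizes $U$ up to an additive $\zeta/4$.*
- *Round all non-leader entries of $x$ down to multiples of $\zeta/(4nq)$, and give the removed mass to the leaders.*

*The algorithm proceeds as follows.*

*(a) Start with $x=x^0$, with leaders such that all $u_j\le1/8$, and with $\ell=\ell^0$, $\theta=1/8$ and $1/(8n)<\mu\le1/(4n)$. Stabilize.*

*(b) While $\theta>0$, decrease $\theta$ by $1/(8n)$ and stabilize.*

*(c) While $\mu<1/4$, double $\mu$ and stabilize.*

In a stable state with $\mu=1/4$ all $u_j$ vanish. So the final $x$ is a point $\omega\in\Omega$.

**Proposition 3.9** *(i) With $r=m$, $\epsilon=1/4$ and $U=U^{(1)}$, J-WALK finds in polynomial time a point $\omega$ with $\|f(\omega)-F(x^0)\|_\infty=O(km)$.*

*(ii) Let $U=U^{(1)}+U^{(2)}$ and $E=6000kR+2k\ln 2m+\beta n$. Then the final state satisfies*

$$\|y\|_\infty+\Phi(\ell)\le\Phi(\ell^0)+E,\qquad\|\ell\|_\infty\le\max\{\|\ell^0\|_\infty,\ \Phi(\ell^0)+E+1/\beta\}.$$

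*The running time is polynomial in the input size and in $\Phi(\ell^0)+E$.*

**Proof.** The rounding operation increases no $u_j$ and changes $y$ by at most $\zeta/4$. By Theorem 3.4, each move together with its rounding decreases $U$ by at least $\zeta/2$. So $U$ can increase only when $\theta$ or $\mu$ is changed, and this happens only in stable states.

Initially $\Psi\le4n(4n)^{-3/2}\le1$.

Consider a step of phase (b). At most $\log(1/\theta)-1$ bands have $a>\theta$. None of them is overfull, and all $u_j\le1/4$. For positive $t\in[\theta-1/(8n),\theta]$ it follows that

$$\sum_j(u_j-t)_+\le R\big(\log(1/\theta)-1\big)+\tfrac18\le R\log(1/t).$$

Since $\frac{\partial}{\partial t}\phi_t(u)=-(u-t)_+/(2\sqrt t)$, all changes of $\theta$ together increase $\Psi$ by at most

$$R\int_0^1\frac{\log(1/t)}{2\sqrt t}\,dt=\frac{2R}{\ln2}\le3R .$$

Before a step of phase (c) we have $\theta=0$. Every row with $u_j>0$ lies in a band with $a\ge2\mu$, and $|B_a|\le2R/a$. So there are at most $2R/\mu$ such rows. Doubling $\mu$ increases $\Psi$ by at most $8(2^{3/2}-1)R\sqrt\mu\le15R\sqrt\mu$. The sum of this over $\mu=1/8,1/16,\dots$ is at most $19R$.

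Thus the initial value and all these increases of $256k\Psi$ add up to at most $256\cdot23\,kR\le6000kR$. Also $S_{1/(2k)}(0)=2k\ln2m$.

In case (i) we have $R=36m$ and $\ell=\ell^0$ throughout. Hence $\|f(\omega)-F(x^0)\|_\infty\le U=O(km)$.

In case (ii) we have $U\le\Phi(\ell^0)+E$ at all times, which gives the first inequality. A coordinate $\ell_i$ changes only when $i\notin T$. At that moment $r$ other coordinates have modulus at least $|\ell_i|$, so $|\ell_i|\le\Phi(\ell)\le U$. The change is at most $1/\beta$. This gives the second inequality.

Since $U\ge0$, the number of moves is $O(km/\zeta)$ in case (i), and at most $2(\Phi(\ell^0)+E)/\zeta$ in case (ii). After the first move $x$ lies on a fixed grid. So the outcomes of every move and the increments of $\ell$ are rationals of polynomially bounded length. The function $U$ is built from square roots, exponentials and logarithms. It can be evaluated up to $\zeta/8$ in polynomial time by standard approximations, as in [18], Lemma 3.14. □

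We come to the main theorem.

**Theorem 3.10** *For every instance of Simultaneous Approximation (Definition 2.2), with $\Delta=\sum_jd_j^2$, a deterministic polynomial-time algorithm finds $\omega\in\Omega$ such that*

*(a)* $\displaystyle\operatorname{err}(\omega)\le C\sum_{j\le\min\{n,km\}}d_j$, *and*

*(b)* $\displaystyle\operatorname{err}(\omega)\le C\sqrt{\Delta\ln\big(1+\min\{m,\ k^2m^2d_1^2/\Delta\}\big)}$.

**Proof.** It suffices to construct one point for each bound and to output the better one.

*Step 1: Reduction to Proposition 3.9.* Start from $x=p$. Replacing row $j$ by an arbitrary unit vector changes $F$ by at most $d_j$. Do this for all rows with $d_j\le d_1/n$, at total cost at most $d_1$. Divide the other rows into the classes

$$V_\nu=\{j:\delta_\nu/2<d_j\le\delta_\nu\},\qquad\delta_\nu=2^{-\nu}d_1,\qquad n_\nu=|V_\nu|,$$

where $\nu\ge0$. We round one class after another, keeping all other rows fixed.

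At first every row of the current class can be written as

$$x_j=t\,\mathbf e_{z_j}+(1-t)\pi_j\tag{7}$$

with $t=1/q$ and a probability vector $\pi_j$. Suppose that (7) holds with some $t<1$, and put $t'=\min\{1,8t/7\}$. Let $\tilde F(\xi)$ be the value of $F$ when the rows $j\in V_\nu$ are replaced by $t'\xi_j+(1-t')\pi_j$. Then $\tilde F$ is the extension of a map on $[q]^{V_\nu}$ of degree at most $k$, with all differences at most $d=t'\delta_\nu$. The present point corresponds to

$$\xi^0_j=\frac t{t'}\,\mathbf e_{z_j}+\Big(1-\frac t{t'}\Big)\pi_j,$$

and $t/t'\ge7/8$. So J-WALK can be run on $\tilde F/d$ from $\xi^0$. We call this a *call of scale $d$*. Afterwards (7) holds with $t'$, new leaders and the same $\pi_j$.

After $O(\log q)$ calls we have $t=1$, and the class is rounded. The values $t'$ used for one class sum to at most 9. Summing over all calls, we get

$$\sum d\le18d_1,\qquad\sum n_\nu d^2\le36\Delta.\tag{8}$$

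Every scale is at least $d_1/(nq)$.

*Step 2: Proof of (a).* Round the classes with $n_\nu\le km$ arbitrarily, and use Proposition 3.9 (i) for the others. Class $\nu$ then contributes $O(\delta_\nu\min\{n_\nu,km\})$ to the error. Let $N(t)=|\{j:d_j>t\}|$. Then $N(t)\ge n_\nu$ on $(\delta_\nu/4,\delta_\nu/2]$, and hence

$$\sum_\nu\delta_\nu\min\{n_\nu,km\}\le4\int_0^\infty\min\{N(t),km\}\,dt=4\sum_{j\le\min\{n,km\}}d_j .$$

*Step 3: Proof of (b).* Let $A=kmd_1/\sqrt\Delta$. If $A\le1$, then (a) gives the error $O(A\sqrt\Delta)$, and $A^2\le2\ln(1+A^2)$.

If $A^2>m$, the claim is the bound (1) of [18]. We recall the argument. Replace the rows of $p$ in turn by the unit vector that approximately minimizes $S_\lambda(F(x)-F(p))$. A centred variable with $|Y|\le d_j$ has $\mathbb Ee^{\lambda Y}\le e^{\lambda^2d_j^2/2}$. So the error is $O(\lambda^{-1}\ln2m+\lambda\Delta)$, and we take $\lambda$ of order $\sqrt{\ln(2m)/\Delta}$.

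Now let $1<A^2\le m$. Choose

$$r=\lfloor m/A^2\rfloor,\qquad\Lambda=\lceil\log(2m/r)\rceil,\qquad\epsilon=\frac1{4\Lambda},$$

and a rational $\beta$ between $\frac14\sqrt{\Lambda/\Delta}$ and $\frac12\sqrt{\Lambda/\Delta}$. Then $\Lambda\le3+\log A^2$ and $\Lambda\le m\le\Delta/d_1^2$.

We keep one vector $\ell$, initially zero, through all calls. In a call of scale $d$ we apply Proposition 3.9 (ii) with initial vector $\ell/d$ and with $\beta d$ in place of $\beta$. This is admissible: since $n_\nu d^2\le4\Delta$,

$$\beta d\,(1+\sqrt{\epsilon n_\nu})\le\beta\big(d_1+\sqrt{\Delta/\Lambda}\big)\le1 .$$

Note that $d\,S_{\beta d}(\ell/d)=S_\beta(\ell)$. So in the original units the two inequalities of Proposition 3.9 (ii) hold with the same function $\Phi=S_\beta-\beta^{-1}\ln r$ in every call, and with $E$ replaced by

$$d\,(6000kR+2k\ln2m)+\beta n_\nu d^2 .$$

Let $E^*$ be the sum of these quantities over all calls. We have $\ln2m\le\ln r+\Lambda\le R=36r\Lambda$. So (8) gives

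$$E^*=O\big(kd_1r\Lambda+\sqrt{\Delta\Lambda}\big)=O\big(\sqrt{\Delta\Lambda}\big),$$

because $kd_1r\Lambda\le\sqrt\Delta\,\Lambda/A=O(\sqrt\Delta)$.

The first inequality telescopes. It shows that the norms of the vectors $y$ of all calls sum to at most $\Phi(0)+E^*$. It also shows that $\Phi(\ell^0)+E\le\Phi(0)+E^*$ in every call. By the second inequality, $\|\ell\|_\infty\le\Phi(0)+E^*+1/\beta$ at the end. Since $\Phi(0)\le\Lambda/\beta$, we obtain

$$\operatorname{err}(\omega)\le2\Phi(0)+2E^*+1/\beta=O\big(\sqrt{\Delta\Lambda}\big)=O\Big(\sqrt{\Delta\ln(1+A^2)}\Big).$$

Finally, $(\Phi(0)+E^*)/d$ is polynomially bounded, because $d\ge d_1/(nq)$. So every call takes polynomial time. □

## 4 Lower Bounds

For unit differences, Theorem 3.10 gives the error $O(D(n,m,k))$, where

$$D(n,m,k)=\min\Big\{n,\ \sqrt{n\ln\big(1+\min\{m,\ k^2m^2/n\}\big)}\Big\}.$$

**Theorem 4.1** *Let $m\ge2$ and $2\le k\le n$. On the uniform cube $\{-1,1\}^n$ there are $m-1$ linear functions and one function of degree at most $k$, all with differences at most 1, such that every point has error at least $c\,D(n,m,k)$.*

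The non-linear function will force many block sums to be large, and one of the linear functions will then detect this. For the second part we use a theorem of Litvak, Pajor, Rudelson and Tomczak-Jaegermann [14] on random polytopes (see also [9], Theorem 1.2). We need only the following consequence.

**Proposition 4.2** ([14]) *There are constants $C_0\ge1$ and $0<c_0\le1$ with the following property. For all integers $N\ge1$ and $M\ge C_0N$ there are $\sigma_1,\dots,\sigma_M\in\{-1,1\}^N$ such that the convex hull of $\pm\sigma_1,\dots,\pm\sigma_M$ contains $c_0w$ whenever $\|w\|_\infty\le1$ and $\|w\|_2^2\le\ln(eM/N)$.*

For $N=1$ the conclusion is trivially true for every $M\ge1$.

**Lemma 4.3** *Let $h$ be an odd positive integer, $m\ge2$ and $6h^2N\le n$. Suppose that $N=1$ or $C_0N\le m-1$, and put $\Lambda=\ln(e(m-1)/N)$. Then there are $m-1$ linear functions and one function of degree at most $h+1$ on the uniform cube $\{-1,1\}^n$, all with differences at most 1, such that every point has error at least $c\min\{hN,\sqrt{n\Lambda}\}$.*

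**Proof.** Let $b=\lfloor n/N\rfloor\ge6h^2$ and $L=b/h$. Take $N$ disjoint blocks of $b$ coordinates, and let $Z=(Z_1,\dots,Z_N)$ be the vector of block sums. For $|t|\le b$ put

$$\psi(t)=\int_0^t\sin\big(h\arcsin(s/b)\big)\,ds .$$

As $h$ is odd, the integrand is a Chebyshev polynomial in $s/b$, up to sign. So $\psi$ is an even polynomial of degree $h+1$. We need three properties of $\psi$.

First, $|\sin hs|\le h|\sin s|$ gives $|\psi'(t)|\le\min\{1,|t|/L\}$. Hence

$$\psi(t)\le\min\{|t|,\ t^2/L\}.\tag{9}$$

Second, $\psi\ge0$. Indeed, for $t=b\sin\vartheta$ with $0\le\vartheta\le\pi/2$, partial integration gives

$$\psi(t)=L\Big((1-\cos h\vartheta)\cos\vartheta+\int_0^\vartheta(1-\cos hs)\sin s\,ds\Big).$$

Third, for $0\le t\le L$ we have $t/L\le h\arcsin(t/b)\le\pi/2$. So $\psi'(t)\ge2t/(\pi L)$, and $\psi(t)\ge t^2/(\pi L)$ for $|t|\le L$.

Take the vectors of Proposition 4.2 with $M=m-1$, and define

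$$f_i=\tfrac12\langle\sigma_i,Z\rangle\quad(i<m),\qquad f_m=\tfrac12\sum_{l=1}^N\psi(Z_l).$$

These functions have differences at most 1, and $\mathbb Ef_i=0$ for $i<m$. From $\mathbb EZ_l^2=b$ and $\mathbb EZ_l^4\le3b^2$ we get

$$\mathbb E\psi(Z_l)\ge\frac1{\pi L}\Big(b-\frac{3b^2}{L^2}\Big)=\frac{b-3h^2}{\pi L}\ge\frac h{2\pi}.$$

Hence $\mathbb Ef_m\ge hN/(4\pi)$.

Consider a point with $|f_m-\mathbb Ef_m|\le hN/(8\pi)$; for all other points there is nothing to prove. By (9),

$$Q:=\sum_l\min\{|Z_l|,\ Z_l^2/L\}\ge hN/(4\pi).$$

Let $w_l=\operatorname{sign}(Z_l)\min\{1,|Z_l|/L\}$. Then $\langle w,Z\rangle=Q$, $\|w\|_\infty\le1$ and $\|w\|_2^2\le Q/L$. So the convex hull of the $\pm\sigma_i$ contains $c_0\min\{1,\sqrt{\Lambda L/Q}\}\,w$. It follows that

$$\max_{i<m}|f_i|\ge\frac{c_0}2\min\big\{Q,\ \sqrt{\Lambda LQ}\big\}.$$

Since $LQ\ge bN/(4\pi)\ge n/(8\pi)$, the lemma is proved. □

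**Proof of Theorem 4.1.** For $n\le5$ the function $\omega_1/2$, together with zero functions, suffices. Let $n\ge6$, and put

$$D=D(n,m,k),\qquad\lambda=D^2/n,\qquad K=\min\{k,\sqrt n,n/D\}\ge1,\qquad N'=D/K .$$

By the definition of $D$, both $m$ and $k^2m^2/n$ are at least $e^\lambda-1\ge\lambda e^{\lambda/2}$. Therefore

$$\frac m{N'}=\min\Big\{\frac{km}{\sqrt{n\lambda}},\ \frac m{\sqrt\lambda},\ \frac m\lambda\Big\}\ge e^{\lambda/4}.\tag{10}$$

Let $h$ be the largest odd integer not exceeding $\max\{1,K/3\}$, and let $N=\max\{1,\lfloor N'/(6C_0)\rfloor\}$. Then $h+1\le k$, $K/9\le h\le K$ and $N\ge N'/(12C_0)$. In particular,

$$hN\ge D/(108C_0).$$

If $N=1$, then $6h^2\le n$, so Lemma 4.3 applies, and $\sqrt{n\Lambda}\ge hN$.

If $N>1$, then $6h^2N\le K^2N'=KD\le n$. By (10) we have $C_0N\le m/6\le m-1$ and $(m-1)/N\ge e^{\lambda/4}$. So Lemma 4.3 applies again, and $\sqrt{n\Lambda}\ge D/2$.

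In both cases the error is at least $cD$. □

## 5 Applications

### Lattice Approximation

Let $P_i(x)=c_i^{\mathsf T}x+x^{\mathsf T}Q_ix$, $i\in[m]$, be rational quadratic functions of $n$ variables. Assume that each $Q_i$ is symmetric with zero diagonal, and that

$$|c_{ij}|+2\sum_l|Q_i(j,l)|\le d\qquad\text{for all }i,j .$$

**Theorem 5.1** *For every rational $p\in[0,1]^n$ one can find in deterministic polynomial time a lattice point $\omega\in\{0,1\}^n$ with*

$$\max_i|P_i(\omega)-P_i(p)|\le Cd\min\Big\{n,\ \sqrt{n\ln(1+m^2/n)}\Big\}\le Cdm .$$

*For all $m,n\ge2$ the first bound is optimal up to a constant factor, even if only one $Q_i$ is non-zero.*

**Proof.** The $P_i$ are multilinear. So $P_i(p)$ is their expectation under independent rounding of $p$, and their differences are at most $d$. The minimum in the theorem has the order of $D(n,m,2)$. Apply Theorem 3.10.

Conversely, a multilinear quadratic function on $\{0,1\}^n$ with differences at most 1 satisfies $|c_j|\le1$ and $2\sum_l|Q(j,l)|\le2$. So Theorem 4.1 with $k=2$ gives the lower bound for $d=3$ and $p=(\frac12,\dots,\frac12)$. Other values of $d$ follow by scaling. □

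**Remark.** For $m=n$ and bounded $d$ the error has order $\sqrt{n\ln n}$, as in Theorem 4.1 of [18]. For linear constraints Spencer's theorem removes the logarithm. Theorem 5.1 shows that a single quadratic constraint makes it necessary.

### Balancing Matrices

**Theorem 5.2** *Let $A_1,\dots,A_m$ be rational $n\times n$ matrices with zero diagonal, whose absolute row and column sums are at most $d$. One can find in deterministic polynomial time a vector $x\in\{-1,1\}^n$ with $|x^{\mathsf T}A_ix|=O(dm)$ for all $i$.*

**Proof.** On the uniform cube these forms have mean zero, degree at most 2 and differences at most $4d$. Apply Theorem 3.10 (a). □

For comparison, (1) gives $O(d\sqrt{n\ln2m})$.

### Simultaneous Bisection

An edge of a hypergraph is *cut* by a bipartition if it meets both parts.

**Theorem 5.3** *Consider $m$ hypergraphs on a common vertex set of even size, with non-negative rational edge weights $w_i$. Suppose that all edges have between 2 and $k$ vertices, and that all weighted degrees are at most $d$. One can find in deterministic polynomial time a bisection whose cut weight in the $i$-th hypergraph is, for every $i$,*

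$$\sum_ew_i(e)\big(1-2^{1-|e|}\big)\pm O(kmd).$$

**Proof.** Take the uniform distribution on bipartitions. The $m$ cut weights have degree at most $k$, differences at most $d$, and the displayed sums as expectations. Add one more function, namely $d$ times the size of the first part. Theorem 3.10 (a) gives a bipartition with error $O(kmd)$. Its parts differ in size by $O(km)$. Moving $O(km)$ vertices makes them equal and changes each cut weight by $O(kmd)$. □

For unweighted graphs the cuts have $|E_i|/2\pm O(md)$ edges. Theorem 4.6 of [18] has the one-sided error $8d\sqrt n$ for one graph. Kühn and Osthus [12] cut at least $|E_i|/2-\sqrt{|E_i|}$ edges in each of two graphs, without any assumption on the degrees.

## 6 Concluding Remarks

(a) The constants and the running time have not been optimized. J-WALK is considerably slower than the algorithm of [18], and we do not claim that it is strongly polynomial.

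(b) Lemma 3.6 uses bounded coordinate differences. We do not know whether a bound independent of $n$ holds in bounded degree when only the martingale differences are bounded.

(c) Theorem 4.1 concerns equal differences. What is the optimal error for an arbitrary sequence $d_1\ge\dots\ge d_n$?

## References

[1] S. Arora, D. Karger, M. Karpinski; *Polynomial time approximation schemes for dense instances of NP-hard problems.* J. Comput. System Sci. 58 (1999), 193–210.

[2] N. Bansal; *Constructive algorithms for discrepancy minimization.* Proc. FOCS 2010, 3–10.

[3] N. Bansal, D. Dadush, S. Garg, S. Lovett; *The Gram–Schmidt walk: a cure for the Banaszczyk blues.* Proc. STOC 2018.

[4] J. Beck, T. Fiala; *"Integer-making" theorems.* Discrete Appl. Math. 3 (1981), 1–8.

[5] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford; *Uniform sampling for matrix approximation.* arXiv:1408.5099 (2014).

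[6] M. Dupré la Tour, K. Fujii; *Discrepancy and fair division for non-additive valuations.* arXiv:2509.16802 (2025).

[7] R. Eldan, R. Gross; *Concentration on the Boolean hypercube via pathwise stochastic analysis.* Invent. Math. 230 (2022), 935–994.

[8] Y. Filmus, H. Hatami, N. Keller, N. Lifshitz; *On the sum of the $L_1$ influences of bounded functions.* Israel J. Math. 214 (2016), 167–192.

[9] O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson, H. Rauhut; *On the geometry of polytopes generated by heavy-tailed random vectors.* arXiv:1907.07258 (2019).

[10] S. Guo, E. X. Fang, J. Lu; *Vector balancing in polynomial time.* arXiv:2609.23540 (2026).

[11] A. Hollender, P. Manurangsi, R. Meka, W. Suksompong; *Discrepancy beyond additive functions with applications to fair division.* arXiv:2509.09252 (2025).

[12] D. Kühn, D. Osthus; *Maximizing several cuts simultaneously.* Combin. Probab. Comput. 16 (2007), 277–283.

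[13] A. Levy, H. Ramadas, T. Rothvoss; *Deterministic discrepancy minimization via the multiplicative weight update method.* Proc. IPCO 2017.

[14] A. E. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann; *Smallest singular value of random matrices and geometry of random polytopes.* Adv. Math. 195 (2005), 491–523.

[15] P. Raghavan; *Probabilistic construction of deterministic algorithms: approximating packing integer programs.* J. Comput. System Sci. 37 (1988), 130–143.

[16] W. Schudy, M. Sviridenko; *Bernstein-like concentration and moment inequalities for polynomials of independent random variables: multilinear case.* arXiv:1109.5193 (2011).

[17] J. Spencer; *Six standard deviations suffice.* Trans. Amer. Math. Soc. 289 (1985), 679–706.

[18] A. Srivastav, P. Stangier; *On derandomized approximation algorithms.* Report No. 92.122, Angewandte Mathematik und Informatik, Universität zu Köln (1992).

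[19] A. Srivastav, P. Stangier; *On quadratic lattice approximations.* Proc. ISAAC 1993, Lecture Notes in Computer Science 762, Springer.
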